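# On a short proof of the spectral property of Cauchy step lengths

Claude

*Autonomous unpublished manuscript*

Let the steepest descent method with exact line search be applied to a strictly convex quadratic function. Suppose that the Hessian has order at least two and distinct eigenvalues, and that the first gradient has nonzero components along both extreme eigenvectors. De Asmundis, di Serafino, Riccio and Toraldo showed that the even and the odd step lengths converge, and that the reciprocals of the two limits add up to the sum of the extreme eigenvalues. Their proof rests on Akaike's theorem on the limiting search directions. We give a self-contained proof based on one inequality: at each iteration, the relative growth of the product of the two extreme components of the normalized gradient, taken in modulus, controls the error in the sum. Akaike's theorem follows as a consequence, together with an explicit bound on the total error. A similar argument gives a short proof of the same authors' result on the double Cauchy step.

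*Keywords:* steepest descent, Cauchy step length, extreme eigenvalues, Akaike's theorem.

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb{R}^n} f(x)=\frac12 x^TAx-b^Tx, \tag{1.1}$$

with $A$ symmetric positive definite. A gradient method has the form

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=Ax_k-b, \tag{1.2}$$

and the steepest descent (SD) method is obtained by taking for $\alpha_k$ the Cauchy step length

$$\alpha_k^{SD}=\frac{g_k^Tg_k}{g_k^TAg_k}. \tag{1.3}$$

The central result of De Asmundis *et al.* (2013), on which their SDA algorithm is built, is their Proposition 3.1. Under Assumptions 1-2 below, it states that $\{\alpha_{2k}^{SD}\}$ and $\{\alpha_{2k+1}^{SD}\}$ converge, and that $1/\alpha_{2k}^{SD}+1/\alpha_{2k+1}^{SD}$ tends to the sum of the extreme eigenvalues of $A$. They obtain it from two limit formulas of Nocedal *et al.* (2002). Those formulas depend on the theorem of Akaike (1959), according to which the normalized gradients approach a two-cycle in the plane of the extreme eigenvectors. All the difficulty lies in that theorem.

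Other proofs and extensions of Akaike's theorem are due to Forsythe (1968), Pronzato *et al.* (2006), Afanasjew *et al.* (2008) and Gonzaga & Schneider (2016). The classical route starts from the monotonicity of a variance and then studies the accumulation points of the normalized gradients. In the simplified version of Faber *et al.* (2023), one shows that directions two iterations apart become close, that the accumulation points of the even directions form a connected set, that each involves exactly two eigenvectors, and that there are only finitely many candidates.

Colbrook *et al.* (2026, Lemma 2.1), working with restarted conjugate gradients, use a telescoping estimate of a kind that they trace to Zhuk. For SD it bounds the change of $1/\alpha_k^{SD}$ over two iterations by a multiple of the increase of the variance, and so gives the convergence of the even and odd step lengths. In both approaches, a further argument is needed to show that the two eigenvalues surviving in the limit are the extreme ones.

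We replace the variance by a quantity that involves the extreme eigenvalues from the outset, namely the modulus of the product of the first and last components of the normalized gradient. A single inequality for this product gives both the convergence and the value of the limit. The proof needs no monotonicity of the variance, no accumulation points and no information about the limiting directions.

Two ingredients are borrowed, and both are proved below. The description of SD as a map on probability vectors is Akaike's. The first of our two identities, (3.4), is the usual proof of the variance bound of Bhatia & Davis (2000). Monotone combinations of logarithms of spectral weights have also been used for another purpose by Colbrook *et al.* (2026, Lemma 2.2). What we have not found in earlier work is inequality (3.2) and the proof based on it.

Section 2 derives the recurrences we need. Section 3 contains the main proof and its consequences. Section 4 treats the other substantial result of De Asmundis *et al.* (2013), their Proposition 4.1 on the double Cauchy step. Section 5 illustrates the main computation on a small example.

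Throughout, $d_1,\dots,d_n$ are orthonormal eigenvectors of $A$ with eigenvalues $\lambda_1,\dots,\lambda_n$, the norm is Euclidean, and $L=\lambda_1-\lambda_n$. Our hypotheses are those of De Asmundis *et al.* (2013).

ASSUMPTION 1 We have $n\geqslant2$ and $\lambda_1>\lambda_2>\dots>\lambda_n>0$.

ASSUMPTION 2 Neither $g_0^Td_1$ nor $g_0^Td_n$ is zero.

## 2. The gradient method in spectral coordinates

Write $g_k=\sum_i\mu_i^kd_i$. For any choice of step lengths, (1.2) gives $g_{k+1}=(I-\alpha_kA)g_k$, that is,

$$\mu_i^{k+1}=(1-\alpha_k\lambda_i)\,\mu_i^k. \tag{2.1}$$

When $g_k\neq0$, the numbers $p_i^k=(\mu_i^k)^2/\|g_k\|^2$ form a probability distribution on the eigenvalues, with mean and variance

$$r_k=\sum_ip_i^k\lambda_i=\frac1{\alpha_k^{SD}},\qquad v_k=\sum_ip_i^k(\lambda_i-r_k)^2. \tag{2.2}$$

The next statement rewrites an SD step in these variables.

PROPOSITION 2.1 [Akaike (1959)] Under Assumptions 1-2, the SD method does not terminate. For every $k$ we have $p_1^k,p_n^k,v_k>0$, $\lambda_n<r_k<\lambda_1$, and

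$$p_i^{k+1}=\frac{(\lambda_i-r_k)^2}{v_k}\,p_i^k. \tag{2.3}$$

*Proof.* Suppose that $p_1^k,p_n^k>0$, as is the case for $k=0$. Then $\lambda_n<r_k<\lambda_1$ and $v_k>0$. By (2.1), $\mu_i^{k+1}=(r_k-\lambda_i)\mu_i^k/r_k$, which is nonzero for $i=1,n$. Squaring and normalizing gives (2.3) and completes the induction. □

## 3. A new proof of the step length limit

The quantity that drives the proof, and the error to be controlled, are

$$P_k=\sqrt{p_1^k\,p_n^k}\in\left(0,\tfrac12\right],\qquad e_k=\lambda_1+\lambda_n-r_k-r_{k+1}.$$

The upper bound on $P_k$ holds because $p_1^k+p_n^k\leqslant1$.

PROPOSITION 3.1 [De Asmundis *et al.* (2013)] Under Assumptions 1-2, the step length sequences $\{\alpha_{2k}^{SD}\}$ and $\{\alpha_{2k+1}^{SD}\}$ of the SD method converge, and

$$\lim_k\left(\frac1{\alpha_{2k}^{SD}}+\frac1{\alpha_{2k+1}^{SD}}\right)=\lambda_1+\lambda_n. \tag{3.1}$$

*Proof.* We show that

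$$\frac{P_{k+1}}{P_k}\geqslant1+\frac{|e_k|}{L}. \tag{3.2}$$

Fix $k$ and put $t_i=\lambda_i-r_k$, so that $t_n<0<t_1$ and $|t_i|\leqslant L$. By (2.2) and (2.3),

$$\sum_ip_i^kt_i=0,\qquad \sum_ip_i^kt_i^2=v_k,\qquad \sum_ip_i^kt_i^3=v_k(r_{k+1}-r_k),\qquad \frac{P_{k+1}}{P_k}=\frac{-t_1t_n}{v_k}. \tag{3.3}$$

Consider the nonnegative numbers

$$w_i=(\lambda_1-\lambda_i)(\lambda_i-\lambda_n)=-t_1t_n+(t_1+t_n)t_i-t_i^2 .$$

Averaging $w_i$ and $w_it_i$ by means of (3.3), we find

$$\sum_ip_i^kw_i=-t_1t_n-v_k=v_k\left(\frac{P_{k+1}}{P_k}-1\right), \tag{3.4}$$

$$\sum_ip_i^kw_it_i=(t_1+t_n)v_k-v_k(r_{k+1}-r_k)=v_ke_k. \tag{3.5}$$

Since $|t_i|\leqslant L$, the modulus of (3.5) is at most $L$ times (3.4). This is (3.2).

Multiplying the inequalities (3.2) gives

$$\prod_{k=0}^{\infty}\left(1+\frac{|e_k|}{L}\right)\leqslant\frac1{2P_0}, \tag{3.6}$$

so $\sum_k|e_k|<\infty$. In particular $e_k\to0$, which yields (3.1). The differences $r_{k+2}-r_k=e_k-e_{k+1}$ are absolutely summable as well. Hence $\{r_{2k}\}$ and $\{r_{2k+1}\}$ converge, and so do their reciprocals, because $r_k>\lambda_n>0$. □

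This completes the proof of the main result. From Assumption 1 it used only that $0<\lambda_n<\lambda_1$ and that all eigenvalues lie in $[\lambda_n,\lambda_1]$, so it applies unchanged when eigenvalues are repeated. The rest of this section draws some consequences, beginning with a quantitative one.

PROPOSITION 3.2 Under Assumptions 1-2, the SD step lengths satisfy

$$\sum_{k=0}^\infty\left|\frac1{\alpha_k^{SD}}+\frac1{\alpha_{k+1}^{SD}}-(\lambda_1+\lambda_n)\right|\leqslant(\lambda_1-\lambda_n)\log_2\frac{\|g_0\|^2}{2\,|g_0^Td_1|\,|g_0^Td_n|}. \tag{3.7}$$

*Proof.* Since $r_k,r_{k+1}\in[\lambda_n,\lambda_1]$, we have $|e_k|/L\leqslant1$. Take logarithms in (3.6) and use $s\leqslant\log_2(1+s)$ for $0\leqslant s\leqslant1$. □

The SDA algorithm uses $\widetilde\alpha_k=1/(r_k+r_{k+1})$ as an estimate of $\widehat\alpha=1/(\lambda_1+\lambda_n)$. The interest of $\widehat\alpha$, pointed out in Proposition 3.2 of De Asmundis *et al.* (2013), can be read from (2.1). The factors $1-\widehat\alpha\lambda_i$ lie in $(0,1)$, and the one with $i=n$ is strictly the largest. The constant step length $\widehat\alpha$ therefore drives the gradient to zero while aligning it with $d_n$.

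By (3.7), for any $\varepsilon>0$, an SD run contains at most $\varepsilon^{-1}\log_2(1/(2P_0))$ indices $k$ with $|\widehat\alpha/\widetilde\alpha_k-1|\geqslant\varepsilon$. This bound involves neither the condition number nor the gaps between eigenvalues. It counts the exceptional indices, but does not locate them.

We can now reverse the usual order of deduction and obtain the limiting directions from the step lengths.

PROPOSITION 3.3 [Akaike (1959); Nocedal *et al.* (2002)] Under Assumptions 1-2, the SD method satisfies $\lim_kp_i^k=0$ for $1<i<n$. Moreover, there is $c\neq0$ such that

$$\lim_k\frac{\mu_1^{2k}}{\mu_n^{2k}}=-\lim_k\frac{\mu_n^{2k+1}}{\mu_1^{2k+1}}=c,$$

$$\lim_kp_1^{2k}=\lim_kp_n^{2k+1}=\frac{c^2}{1+c^2},\qquad \lim_kp_n^{2k}=\lim_kp_1^{2k+1}=\frac1{1+c^2}.$$

*Proof.* The sequence $\{P_k\}$ is positive, bounded and, by (3.2), nondecreasing, so $P_{k+1}/P_k\to1$. As $v_k\leqslant L^2$, the sum in (3.4) tends to zero. For $1<i<n$ the constant $w_i$ is positive, and thus $p_i^k\to0$. Consequently,

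$$r_k=\lambda_n+Lp_1^k+o(1),\qquad p_1^k+p_n^k=1+o(1).$$

By Proposition 3.1, $(p_1^k,p_n^k)$ tends to a pair $(q,1-q)$ along even indices and to $(1-q,q)$ along odd indices. Here $q(1-q)\geqslant P_0^2>0$.

By (2.1) and $\lambda_n<r_k<\lambda_1$, the ratio $\mu_1^k/\mu_n^k$ changes sign at every step. All the claims follow on taking $c^2=q/(1-q)$ and giving $c$ the sign of $\mu_1^0/\mu_n^0$. □

## 4. The double Cauchy step

For the step length $2\alpha_k^{SD}$, De Asmundis *et al.* (2013) establish alignment with $d_1$ through uniform upper and lower estimates of the ratios $(1-\alpha_j\lambda_i)/(1-\alpha_j\lambda_1)$. These estimates can be avoided. As in Section 3, a bounded monotone quantity determines the limit of the step lengths first. This time the quantity is $|\mu_1^k|$.

PROPOSITION 4.1 [De Asmundis *et al.* (2013)] Under Assumptions 1-2, the iteration (1.2) with $\alpha_k=2\alpha_k^{SD}$ satisfies

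$$\lim_k\alpha_k=\frac2{\lambda_1}, \tag{4.1}$$

$$\lim_k\frac{g_{k+1}}{\prod_{j=0}^k(1-\alpha_j\lambda_1)}=\mu_1^0d_1, \tag{4.2}$$

$$\lim_k\nabla f\left(x_k-\alpha_k^{SD}g_k\right)=0. \tag{4.3}$$

*Proof.* Since $\alpha_k\lambda_1=2\lambda_1/r_k\geqslant2$, formula (2.1) gives

$$|\mu_1^{k+1}|=(\alpha_k\lambda_1-1)\,|\mu_1^k|\geqslant|\mu_1^k|,$$

so no gradient vanishes. Also,

$$f(x_{k+1})-f(x_k)=-\alpha_k\|g_k\|^2\left(1-\tfrac12\alpha_kr_k\right)=0.$$

The level sets of $f$ are bounded, so $\{g_k\}$ is bounded. Thus $|\mu_1^k|$ has a finite positive limit, and the ratio $\alpha_k\lambda_1-1$ of consecutive terms tends to one. This proves (4.1), or equivalently $r_k\to\lambda_1$. It follows that

$$\sum_{i>1}(\lambda_1-\lambda_i)(\mu_i^k)^2=(\lambda_1-r_k)\|g_k\|^2\to0,$$

and hence $\mu_i^k\to0$ for $i>1$.

The denominator in (4.2) equals $\mu_1^{k+1}/\mu_1^0$ and has modulus at least one, so (4.2) holds. Finally, the gradient in (4.3) is $\sum_i(1-\lambda_i/r_k)\mu_i^kd_i$. In each term, one of the two scalar factors is bounded and the other tends to zero. □

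## 5. A numerical illustration

The identities of Section 3 can be followed by hand for $A=\operatorname{diag}(3,2,1)$ and $g_0=(\sqrt2,1,1)^T$. In this case

$$p^0=\left(\tfrac12,\tfrac14,\tfrac14\right),\qquad r_0=\tfrac94,\qquad t=\left(\tfrac34,-\tfrac14,-\tfrac54\right),\qquad v_0=\tfrac{11}{16},\qquad w=(0,1,0).$$

One SD step gives

$$p^1=\tfrac1{44}(18,1,25),\qquad r_1=\tfrac{81}{44},\qquad P_1/P_0=\tfrac{15}{11},\qquad e_0=-\tfrac1{11}.$$

Both sides of (3.4) equal $1/4$, and both sides of (3.5) equal $-1/16$. For the whole run, (3.7) gives $\sum_k|e_k|\leqslant1$.

We close with an interpretation of (3.2). The number $\log_2(1/(2P_k))$ is the Kullback–Leibler divergence $D(p^*\,\|\,p^k)$, in bits, where $p^*=(\frac12,0,\dots,0,\frac12)$. The proof of Proposition 3.2 shows that each Cauchy step lowers this nonnegative quantity by at least $|e_k|/L$, although it need not tend to zero. A Kullback–Leibler potential also appears, for a different iteration, in the recent preprint arXiv:2612.34026.
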